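# Social Regret of Online Distributed ADMM: One Recursion and One Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the $O(\sqrt T)$ social regret bound of Hosseini, Chapman, and Mesbahi for the online distributed Alternating Direction Method of Multipliers (OD-ADMM). The dual averaging and gradient descent versions of the algorithm are written as one recursion, and the regret of each round is charged to one potential. The bounds as originally printed are false: they omit terms, and their proofs use an unstated stationarity condition. We prove the corrected bounds, with the original dependence on the network and a slightly better dependence on the linear constraints. Examples show that each kind of correction is necessary.

## I. Introduction

In online distributed optimization, a network of agents must agree on a decision while their costs are revealed over time. When each agent also owns a private variable, tied to the common decision by a linear constraint, ADMM is a natural method. Centralized online versions have been analyzed by Wang and Banerjee [2] and Suzuki [3]. Hosseini *et al.* [1] proposed the networked version OD-ADMM. They stated regret bounds for it with distributed dual averaging (DA) [1, Theorem 1] and with distributed gradient descent (GD) [1, Theorem 2]. Akbari *et al.* [4] later studied individual regret for distributed online ADMM.

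The analysis in [1] follows the approach of Duchi *et al.* [5]. It introduces a centralized auxiliary sequence, bounds the regret of that sequence, and compares each agent with it by expanding the iteration in powers of the communication matrix. This is done once for DA and again for GD, where projection errors must also be tracked. The recent monograph of Yuan *et al.* [6] likewise treats DA and GD separately, with the same tools.

The proof given here needs no auxiliary sequence, matrix powers, or projection errors, and it covers both methods at once. In suitable coordinates, each method averages, takes a step, and applies a nonexpansive map. Such a map cannot increase the standard deviation of the agents' states, and averaging cannot increase the mean of a convex function of them. Together with the usual identity for the multipliers, this gives three one-round inequalities whose sum telescopes.

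The ingredients have precedents.

- The multiplier identity is standard for ADMM [1]–[3].
- The conjugate potential for DA is due to Nesterov [7].
- Summing a potential over the agents is familiar for distributed GD [8], [9], as are quadratic Lyapunov functions for consensus [10].
- Centralized DA and mirror descent have been unified by McMahan [11] and Juditsky *et al.* [12]. Our rescaling of DA is close to the stabilization of Fang *et al.* [13].

Our contribution is to combine them into one argument for OD-ADMM, and to correct the statements in [1].

Notation is fixed in §II, and the problem and algorithm are described in §III. The bound is proved and compared with [1] in §IV. The counterexamples in §V are not used in the proof. After the conclusion in §VI, the Appendix proves two elementary lemmas.

## II. Background and Preliminaries

All norms are Euclidean, $[n]=\{1,\dots,n\}$, and $\sigma_l(\cdot)$ is the $l$th largest singular value. A map is nonexpansive if it is $1$-Lipschitz. We write $\mathbb E_i$ for the average $\frac1n\sum_{i=1}^n$ over the agents. The standard deviation of a family of vectors $v=(v_1,\dots,v_n)$ with mean $\bar v$ is
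$$
\delta(v)=\big(\mathbb E_i\|v_i-\bar v\|^2\big)^{1/2}=\min_c\big(\mathbb E_i\|v_i-c\|^2\big)^{1/2}.
$$
Since $\|v_i-v_j\|^2\le 2\|v_i-\bar v\|^2+2\|v_j-\bar v\|^2$, we have
$$
\|v_i-v_j\|\le\sqrt{2n}\,\delta(v). \tag{1}
$$

The agents communicate through a doubly stochastic matrix $P$, not necessarily symmetric, with $\sigma_2(P)<1$. As in [1], the network enters the bounds through
$$
\mathcal Q=\frac{\sqrt n}{1-\sigma_2(P)}\ge1 .
$$
For $n=1$ we set $\sigma_2(P)=0$.

## III. Problem Statement

The problem in hindsight is
$$
\min_{x\in\chi,\ y_1,\dots,y_n\in Y}\ \sum_{t=1}^T\mathbb E_i\{f_{i,t}(x)+\phi_i(y_i)\}
\quad\text{s.t.}\quad r_i(x,y_i):=A_ix+B_iy_i-c_i=0,\quad i\in[n].
$$
The setting is that of [1].

- The sets $\chi$ and $Y$ are convex and contain $0$, and $\chi$ is compact with diameter $D_\chi$.
- Each $f_{i,t}$ is convex and $L_f$-Lipschitz on $\chi$, and the subgradients used have norm at most $L_f$.
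- Each $\phi_i$ is convex and $L_\phi$-Lipschitz on $Y$.
- Each $B_i$ has full row rank $m_i$.
- Slater's condition holds, and $(x^*,y^*,\lambda^*)$ is a saddle point of $\sum_t\mathbb E_i\{f_{i,t}+\phi_i+\langle\lambda_i,r_i\rangle\}$ with $\|\lambda_i^*\|\le D_\lambda$.

### A. Social Regret

The social regret is $R_T=\max_j\sum_{t=1}^T q_{j,t}$, where
$$
q_{j,t}=\mathbb E_i\Big\{f_{i,t}(x_{j,t})-f_{i,t}(x^*)+\phi_i(y_{i,t})-\phi_i(y_i^*)+\langle\lambda_i^*,r_i(x_{j,t},y_{i,t})\rangle+\frac\rho2\|r_i(x_{i,t},y_{i,t})\|^2\Big\}.
$$
This is definition (18) of [1]. Indeed, since $r_i(x^*,y_i^*)=0$, the variational inequality term there is
$$
\langle x-x^*,A_i^\top\lambda\rangle+\langle y-y_i^*,B_i^\top\lambda\rangle-\langle\lambda-\lambda_i^*,r_i(x,y)\rangle=\langle\lambda_i^*,r_i(x,y)\rangle .
$$

### B. The Algorithm

Fix $\rho,k>0$ and put $\alpha_t=k/\sqrt t$. All variables start at zero. In round $t$, agent $i$ receives $g_{i,t}\in\partial f_{i,t}(x_{i,t})$ and forms
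$$
\lambda_{i,t+1}=\lambda_{i,t}+\rho\,r_i(x_{i,t},y_{i,t}),\qquad u_{i,t}=g_{i,t}+A_i^\top\lambda_{i,t+1}. \tag{2}
$$
It then updates its copy of $x$ by one of two rules:
$$
\begin{aligned}
\text{(DA)}\quad& z_{i,t+1}=\sum_lP_{li}z_{l,t}+u_{i,t},\qquad x_{i,t+1}=\arg\min_{x\in\chi}\Big\{\langle z_{i,t+1},x\rangle+\frac{\psi(x)}{\alpha_t}\Big\};\\
\text{(GD)}\quad& x_{i,t+1}=\Pi_\chi\Big(\sum_lP_{li}x_{l,t}-\alpha_tu_{i,t}\Big).
\end{aligned}
$$
Here $\Pi_\chi$ is the Euclidean projection. The function $\psi\ge0$ is continuous and $1$-strongly convex, with $\psi(0)=0$ and $\psi(x^*)\le\Psi^2$. Finally,
$$
y_{i,t+1}\in\arg\min_{y\in Y}\Big\{\phi_i(y)+\langle\lambda_{i,t+1},r_i(x_{i,t+1},y)\rangle+\frac\rho2\|r_i(x_{i,t+1},y)\|^2\Big\}. \tag{3}
$$

Call round $t$ *regular* if, for every $i$,
$$
\phi_i(y_{i,t})-\phi_i(y)\le\langle B_i^\top\lambda_{i,t+1},y-y_{i,t}\rangle\ \text{ for all }y\in Y,\qquad\text{and}\qquad\|B_i^\top\lambda_{i,t+1}\|\le L_\phi. \tag{4}
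$$
The proofs in [1] take every round to be regular, through the identity $\nabla\phi_i(y_{i,t})=-B_i^\top\lambda_{i,t+1}$ that precedes their equation (34).

For $t\ge2$, the first half of (4) always holds. It is the optimality condition for the step (3) that produced $y_{i,t}$, because the smooth part of that objective has gradient $B_i^\top\lambda_{i,t+1}$ at $y_{i,t}$. If $y_{i,t}$ is interior to $Y$, the second half follows by taking $y=y_{i,t}-\epsilon B_i^\top\lambda_{i,t+1}$ with $\epsilon>0$ small. In particular, every round $t\ge2$ is regular when $Y$ is the whole space. The same reasoning applies to round $1$ if $y_{i,1}$ is computed from (3) rather than set to zero. Proposition 2 shows that the condition cannot be dropped.

## IV. Main Result

Define the condition measures
$$
\ell_i=\frac{L_\phi}{\sigma_{m_i}(B_i^\top)},\qquad \zeta_i=\sigma_1(A_i)\,\ell_i,\qquad a=D_\lambda\,\mathbb E_i\,\sigma_1(A_i),\qquad G=\big(\mathbb E_i(L_f+\zeta_i)^2\big)^{1/2}.
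$$
Let $\Delta=\Psi^2$ for DA and $\Delta=D_\chi^2/2$ for GD.

**Theorem 1.** *Run OD-ADMM with either DA or GD. If rounds $1,\dots,T$ are regular, then*
$$
R_T\le J_1+\Big(\frac\Delta k+Jk\Big)\sqrt T,\qquad J_1=\frac{D_\lambda}\rho\,\mathbb E_i\,\ell_i,\qquad J=\mathcal Q\,(7G^2+3aG). \tag{5}
$$
*If $T\ge2$ and only rounds $2,\dots,T$ are assumed regular, then (5) holds with an additional constant independent of $T$.*

The proof uses a common form of the two rules, verified in Lemma 3 of the Appendix. For $t\le T$,
$$
x_{i,t}=\pi(s_{i,t}),\qquad s_{i,t+1}=M_t\Big(\sum_lP_{li}s_{l,t}-\eta_tu_{i,t}\Big),\qquad s_{i,1}=0, \tag{6}
$$
where $\pi$ and $M_t$ are nonexpansive, $\eta_t>0$, $\sum_{t\le T}\eta_t\le2k\sqrt T$, and $\eta_{T+1}=k/\sqrt T$. Moreover, there is a convex function $V\ge-\Delta$ with $V(0)\le0$ such that, for all $s$ and $h$,
$$
\frac{V(M_ts)}{\eta_{t+1}}\le\frac{V(s)}{\eta_t},\qquad V(s+h)\le V(s)+\langle h,\pi(s)-x^*\rangle+\tfrac12\|h\|^2. \tag{7}
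$$
For GD, $M_t$ is the projection and $V$ is a shifted squared distance. For DA, $M_t$ is a scalar contraction and $V$ is a shifted conjugate of $\psi$.

*Proof of Theorem 1.* The potential has three parts:
$$
\Lambda_t=\frac1{2\rho}\mathbb E_i\big\{\|\lambda_{i,t}-\lambda_i^*\|^2-\|\lambda_i^*\|^2\big\},\qquad U_t=\frac{\mathbb E_iV(s_{i,t})}{\eta_t},\qquad \delta_t=\delta(s_{1,t},\dots,s_{n,t}).
$$
Fix a regular round $t$. Omit the index $t$ from $x,y,s,u$, and put $e_i=r_i(x_i,y_i)$. By (4), $\|\lambda_{i,t+1}\|\le\ell_i$, so $\mathbb E_i\|u_i\|^2\le G^2$. By (1) and (6), any two of the $x_i$ are within $\sqrt{2n}\,\delta_t$ of each other.

*Multipliers.* We have $e_i=A_i(x_i-x^*)+B_i(y_i-y_i^*)$. Hence the convexity of $f_{i,t}$ and (4) give
$$
f_{i,t}(x_i)-f_{i,t}(x^*)+\phi_i(y_i)-\phi_i(y_i^*)\le\langle u_i,x_i-x^*\rangle-\langle\lambda_{i,t+1},e_i\rangle .
$$
Add $\langle\lambda_i^*,e_i\rangle+\frac\rho2\|e_i\|^2$ to both sides, and note that by (2),
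$$
\langle\lambda_i^*-\lambda_{i,t+1},e_i\rangle+\frac\rho2\|e_i\|^2=\frac{\|\lambda_{i,t}-\lambda_i^*\|^2-\|\lambda_{i,t+1}-\lambda_i^*\|^2}{2\rho}.
$$
The function $f_{i,t}(\cdot)+\langle\lambda_i^*,r_i(\cdot,y_i)\rangle$ is $(L_f+D_\lambda\sigma_1(A_i))$-Lipschitz. Changing its argument from $x_i$ to $x_j$ and averaging over $i$ yields
$$
q_{j,t}\le\mathbb E_i\langle u_i,x_i-x^*\rangle+\Lambda_t-\Lambda_{t+1}+(L_f+a)\sqrt{2n}\,\delta_t. \tag{8}
$$

*Sub-optimality.* Apply the first part of (7) and Jensen's inequality, and then the second part of (7) and $\sum_iP_{li}=1$:
$$
U_{t+1}\le\frac1{\eta_t}\mathbb E_i\sum_lP_{li}V(s_l-\eta_tu_i)\le U_t-\mathbb E_i\sum_lP_{li}\langle u_i,x_l-x^*\rangle+\frac{\eta_tG^2}2 .
$$
Changing $x_l$ to $x_i$ gives
$$
\mathbb E_i\langle u_i,x_i-x^*\rangle\le U_t-U_{t+1}+\frac{\eta_tG^2}2+G\sqrt{2n}\,\delta_t. \tag{9}
$$

*Network effect.* Lemma 4, applied to (6), gives $\delta_{t+1}\le\sigma_2(P)\delta_t+\eta_tG$. Equivalently,
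$$
\sqrt n\,\delta_t\le\mathcal Q\,(\delta_t-\delta_{t+1}+\eta_tG). \tag{10}
$$

Now put $C=\sqrt2\,\mathcal Q(G+L_f+a)$ and $\Phi_t=\Lambda_t+U_t+C\delta_t$. Inequalities (8)–(10) combine to
$$
q_{j,t}\le\Phi_t-\Phi_{t+1}+\frac{\eta_t}2(G^2+2CG)\le\Phi_t-\Phi_{t+1}+\frac{\eta_t}2J, \tag{11}
$$
where the last step uses $L_f\le G$, $\mathcal Q\ge1$, $1+4\sqrt2<7$, and $2\sqrt2<3$. We have $\Phi_1\le0$. Since $\|\lambda_{i,T+1}\|\le\ell_i$ and $V\ge-\Delta$, we also have $\Phi_{T+1}\ge-J_1-\Delta\sqrt T/k$. Summing (11) proves (5).

If round $1$ is not regular, sum from $t=2$ instead. This adds $\max_jq_{j,1}+\Phi_2$ to the bound, a quantity that depends on $T$ only through the saddle point. It is bounded above uniformly in $T$, because $x^*$ and $\lambda^*$ are bounded and (4) at $t=2$ gives $\phi_i(y_i^*)\ge\phi_i(y_{i,2})+\langle\lambda_{i,3},r_i(x^*,y_{i,2})\rangle$. ∎

We now compare (5) with the constants of [1]. Let $\bar\zeta=\mathbb E_i\zeta_i$ and $\zeta^{\max}=\max_i\zeta_i$, so that $G\le L_f+\zeta^{\max}$. In [1], each $\ell_i$, and hence each $\zeta_i$, carries an extra factor $\sqrt{m_i}$. This only enlarges $J_1$ and the constants below.

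### A. The Bound for Distributed Dual Averaging

The bound printed in [1, Theorem 1] is $J_1+J_2^{\rm DA}k\sqrt T$, where
$$
J_2^{\rm DA}=4\mathcal Q(L_f+\zeta^{\max})(a+2\bar\zeta).
$$
Averaging the identity $7(L_f+\zeta_i)^2=8\zeta_i(L_f+\zeta_i)+16L_f^2-(\zeta_i-3L_f)^2$ shows that $J\le J_2^{\rm DA}+16\mathcal QL_f^2$. Thus (5) implies
$$
R_T\le J_1+J_2^{\rm DA}k\sqrt T+\Big(\frac{\Psi^2}k+16\mathcal QL_f^2k\Big)\sqrt T. \tag{12}
$$
The last term is the price of distributed dual averaging even without linear constraints. Terms of both its kinds occur in the intermediate estimates (28)–(35) of [1], but are missing from the final bound there.

### B. The Bound for Distributed Gradient Descent

The bound printed in [1, Theorem 2] is $J_1+D_\chi^2/(2k)+J_2^{\rm GD}k\sqrt T$, where
$$
J_2^{\rm GD}=J_2^{\rm DA}+2(L_f+\bar\zeta)^2+8\mathcal QL_f(L_f+\bar\zeta).
$$
Since $G^2\le\bar\zeta(L_f+\zeta^{\max})+L_f(L_f+\bar\zeta)$, we have $J\le J_2^{\rm GD}$. Thus (5) implies
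$$
R_T\le J_1+\frac{D_\chi^2}{2k}\sqrt T+J_2^{\rm GD}k\sqrt T. \tag{13}
$$
The only change is the factor $\sqrt T$ in the middle term.

## V. Examples – Necessity of the Corrections

Throughout this section, $n=\rho=k=1$, all variables are scalar, $\phi=0$, and $\psi(x)=x^2/2$. Unless stated otherwise, the constraint is $x-y=0$.

For the first three examples, take $\chi=[-1,1]$ and $Y=\mathbb R$. Then $\lambda^*=0$, and we may take $L_\phi=D_\lambda=0$. The printed bounds become $0$ for DA and $2+10L_f^2\sqrt T$ for GD. In the first two examples, $\lambda_t=0$, $y_t=x_t$, and every round is regular.

1. *The term $\Delta\sqrt T/k$ is needed.* Let $f_t(x)=x/(4\sqrt T)$. Both methods keep $x_t\ge-1/2$, while $x^*=-1$. Hence $R_T\ge\sqrt T/8$, although $L_f^2\sqrt T\to0$ and both printed bounds are below $3$.

2. *A term in $L_f^2k\sqrt T$ is needed for DA.* Let $f_t(x)=(-1)^{t+1}x$ with $T$ even, and take $x^*=0$ and $\Psi=0$. Then $x_t=0$ for odd $t$ and $x_t=-1/\sqrt{t-1}$ for even $t$. Hence $R_T\ge\sqrt T/2$.

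3. *An irregular first round costs a constant.* Let $f_t=0$ and use the constraint $x-y=c$. The zero initialization gives $R_T\ge c^2/2$, and $c$ does not appear in (5).

If later rounds may be irregular, no sub-linear bound in terms of the parameters of Theorem 1 is possible.

**Proposition 2.** *For each of DA and GD, there are a fixed interval $\chi$, fixed constants $L_f$ and $D_\lambda$, and a sequence of linear costs with the following property. For every large $T$, some $Y=[-\epsilon,\epsilon]$ with $\epsilon>0$ satisfies the assumptions listed at the start of §III and gives $R_T\ge T/5$.*

*Proof.* Let $\theta(t)=\frac43t^{3/4}$ and $b(t)=t^{1/4}\sin\theta(t)$. Differentiation gives
$$
b'=\cos\theta+O(t^{-3/4}),\qquad b''=-b/\sqrt t+O(t^{-1}),\qquad b''''=O(t^{-3/4}).
$$
Put $\lambda_1=\lambda_2=0$ and $\lambda_{t+1}=b(t)$ for $t\ge2$, and let $x_t=\lambda_{t+1}-\lambda_t$. By Taylor's formula,
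$$
x_t=\cos\theta(t)+O(t^{-1/4}),\qquad \sqrt t\,(x_{t+1}-x_t)=-\lambda_{t+1}+O(t^{-1/4}).
$$
Choose $\chi$ to contain every $x_t$ in its interior. Let $f_t(x)=g_tx$, where
$$
g_t=-\lambda_{t+1}-\sqrt t\,x_{t+1}+\begin{cases}\sqrt{t-1}\,x_t&\text{for DA},\\ \sqrt t\,x_t&\text{for GD}.\end{cases}
$$
Then $g_t=O(t^{-1/4})$, and for $Y=\{0\}$ the algorithm produces exactly these $x_t$ and $\lambda_t$.

Now take $Y=[-\epsilon,\epsilon]$ with $\epsilon$ small. Slater's condition holds at the origin. We have $|x^*|\le\epsilon$ and $\lambda^*=-\frac1T\sum_{t\le T}g_t=O(T^{-1/4})$, so $L_f=D_\lambda=\sup_t|g_t|$ is admissible. Fix $T$ and let $\epsilon\to0$. Since $|y_t|\le\epsilon$ and the other updates are continuous, the iterates converge to those above. Therefore
$$
R_T\to\sum_{t\le T}\Big\{(g_t+\lambda^*)x_t+\frac{x_t^2}2\Big\}=\frac T4+\frac14\sum_{t\le T}\cos2\theta(t)+O(T^{3/4}).
$$
The last sum differs from $\int_1^T\cos2\theta(t)\,dt$ by $O(T^{3/4})$, and this integral is $O(T^{1/4})$ by integration by parts. The limit thus exceeds $T/5$ for large $T$. ∎

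## VI. Conclusion

Both regret bounds for OD-ADMM follow from the one-round inequality (11). The network is used only through double stochasticity and the contraction of a standard deviation. The choice between DA and GD matters only in checking (6) and (7). Without condition (4), Proposition 2 shows that a sub-linear bound would have to depend on further data, such as the Slater margin. We have not pursued such bounds.

## VII. Appendix

**Lemma 3.** *Both DA and GD have the form (6)–(7), with all the properties listed there.*

*Proof.* We use $\sum_{t\le T}\alpha_t\le k(2\sqrt T-1)$. In both cases below, $\gamma_t:=\eta_{t+1}/\eta_t$ lies in $(0,1]$.

For GD, let $\eta_t=\alpha_t$ for $t\le T$ and $\eta_{T+1}=\alpha_T$, and take
$$
s_{i,t}=x_{i,t},\qquad M_t=\Pi_\chi,\qquad \pi(s)=s,\qquad V(s)=\tfrac12\big(\|s-x^*\|^2-D_\chi^2\big).
$$
Then $V\ge-\Delta$, $V(0)\le0$, and $V(\Pi_\chi s)\le\min\{V(s),0\}\le\gamma_tV(s)$. The second part of (7) is an equality.

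For DA, let $\eta_1=\alpha_1$ and $\eta_{t+1}=\alpha_t$, and take
$$
s_{i,t}=-\eta_tz_{i,t},\qquad M_ts=\gamma_ts,\qquad V(s)=\max_{x\in\chi}\{\langle s,x-x^*\rangle-\psi(x)\},
$$
with $\pi(s)$ the maximizer. Then (6) restates the DA rule. The function $V$ is convex, $V(0)=0$, and $V\ge-\psi(x^*)\ge-\Delta$. Convexity gives $V(\gamma_ts)\le\gamma_tV(s)$.

Let $p=\pi(s)$ and $p'=\pi(s+h)$. The objective defining $V(s)$ is $1$-strongly concave, so its value at $p'$ is at most $V(s)-\frac12\|p'-p\|^2$. That is,
$$
V(s+h)\le V(s)+\langle h,p'-x^*\rangle-\tfrac12\|p'-p\|^2. \tag{14}
$$
Since $\langle h,p'-p\rangle-\frac12\|p'-p\|^2\le\frac12\|h\|^2$, the second part of (7) follows. Adding (14) to the same inequality with $s$ and $s+h$ exchanged gives $\|p'-p\|^2\le\langle h,p'-p\rangle$, so $\pi$ is nonexpansive. ∎

**Lemma 4.** *If $M$ is nonexpansive and $v_i'=M\big(\sum_lP_{li}v_l-h_i\big)$, then*
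$$
\delta(v')\le\sigma_2(P)\,\delta(v)+\big(\mathbb E_i\|h_i\|^2\big)^{1/2}.
$$

*Proof.* Taking $c=M(\bar v)$ in the definition of $\delta(v')$ gives
$$
\delta(v')\le\Big(\mathbb E_i\Big\|\sum_lP_{li}(v_l-\bar v)-h_i\Big\|^2\Big)^{1/2}.
$$
The all-ones vector is a left and right singular vector of $P$ for $\sigma_1(P)=1$. Hence $P^\top$ has norm $\sigma_2(P)$ on vectors of mean zero. Apply this to each coordinate of $(v_l-\bar v)_l$ and use the triangle inequality. ∎
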